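\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Pol}{\operatorname{Pol}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\eps}{\varepsilon}
\def\endpf{\hfill$\square$\par\medskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf Rigidity and nonlinear similarity for linear multivariable systems
under homeomorphisms of the state and the output}
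\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study linear time-invariant systems up to continuous feedback and
homeomorphisms of both the state and the output. Necessary and sufficient
linear-algebraic conditions for equivalence are obtained for two classes: systems
with no uncontrollable eigenvalue on the imaginary axis, and systems without control
which have at most three outputs or satisfy one of two conditions on their imaginary
modes. In particular, topologically equivalent controllable systems are linearly
equivalent. The bound three is sharp. We construct nilpotent systems without control,
with four outputs, which are topologically but not linearly equivalent. Thus the
Kuiper--Ladis rigidity of linear flows with imaginary spectrum fails for this
equivalence. With six outputs, one topological class of systems with imaginary
spectrum can contain a continuum of linear classes.
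\end{abstract}

\bigskip
\noindent{\bf 2020 Mathematics Subject Classification}. Primary 93B17;
Secondary 37C15, 93B10, 93C05.

\section{Introduction and main results}\label{s1}

We are concerned with the classification of the systems
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x(t)=Ax(t)+Bu(t),\\[1mm]
w(t)=Cx(t),
\end{array}\right.\qquad t\in\R,
\end{equation}
with state $x\in X=\R^n$, control $u\in\R^m$ and output $w\in\R^p$. We write
$\Sigma=(A,B,C)$, or $(A,C)$ if there is no control. A \emph{trajectory} is a
solution $(x(\cdot),u(\cdot))$ with $u$ continuous. Objects attached to a second
system $\Sigma'$, with the same $n,m,p$, carry a prime.

Linear ODEs were classified topologically by Kuiper \cite{Kuiper} and Ladis
\cite{Ladis} (see also \cite{BW}). Off the imaginary axis only the signs of the real
parts of the eigenvalues matter, while on the axis the whole Jordan form is invariant.
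The latter rigidity fails for linear maps, by the nonlinear similarities of Cappell and
Shaneson \cite{CS}. Pairs $(A,B)$ were classified by Willems \cite{Willems} (see also
\cite{Li}), who showed that the indices of Brunovsk\'y \cite{Br} are topological
invariants. Outputs were included by Li and Zhang \cite{LZ}, who gave canonical forms
for $(A,C)$ under transformations that leave $w$ unchanged, and left the case of
$(A,B,C)$ for later work.

When $w$ is kept fixed, it supplies linear coordinates on the observable part of the
state. Here we allow the output to be transformed in the same way as the other
variables, so that no linear structure is fixed in advance.

\begin{definition}\label{def}
1) Systems $\Sigma$ and $\Sigma'$ are topologically equivalent if there are
homeomorphisms $H$ of $\R^n$, $G$ of $\R^p$ and $\Phi(x,u)=(H(x),\Psi(x,u))$ of
$\R^{n+m}$ such that
\begin{enumerate}
\item[i)] $\Phi$ carries the trajectories of $\Sigma$ onto those of $\Sigma'$;
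\item[ii)] $C'H(x)=G(Cx)$ for all $x$.
\end{enumerate}
2) They are linearly equivalent if $H$, $\Psi$ and $G$ can be chosen linear.
\end{definition}

\begin{remark}
Without control, i) means $H\circ e^{tA}=e^{tA'}\circ H$, and the equivalence of
\cite{LZ} is the case $G=\mathrm{id}$. In general $\Phi(0,0)$ is a constant trajectory.
Subtracting it, we always assume $\Phi(0,0)=0$ and $G(0)=0$.
\end{remark}

Let $V$ be a space on which $A$ induces a linear map. We write
$V=V^0\oplus V^+\oplus V^-$ according to the sign of the real part of the eigenvalues,
and $V^h=V^+\oplus V^-$. Zero counts as an imaginary number. Put $K=\ker C$, and let
$R$ be the smallest $A$-invariant subspace containing $K+\im B$. We call $Z=X/R$ the
\emph{exposed part}. It can be read from the present value of $w$, and it obeys an
autonomous ODE.

For a system without control, let $N$ be the unobservable subspace, so that
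$N\subset K\subset R$. The \emph{core} $(\widehat A,\widehat C)$ is the system induced
on $(R+X^0)/N^h$, with the quotient map onto $(R+X^0)/K$ as output.

\begin{theorem}\label{t1}
1) Every system $(A,C)$ is topologically equivalent to
\begin{equation}\label{can}
\left(
\begin{bmatrix}\widehat A&0&0\\0&\widehat E_Z&0\\0&0&\widehat E_N\end{bmatrix},\
\begin{bmatrix}\widehat C&0&0\\0&I&0\\0&0&0\end{bmatrix}
\right),\qquad
\widehat E_V=\begin{bmatrix}I_{\dim V^+}&0\\0&-I_{\dim V^-}\end{bmatrix}.
\end{equation}
2) Assume that $(A,C)$ satisfies at least one of the following conditions:
\begin{enumerate}
\item[(a)] $N^0=0$, that is, no imaginary eigenvalue is unobservable;
\item[(b)] the complex Jordan blocks of $A$ on $Z^0$ have size at most two;
\item[(c)] $\rank C\le3$.
\end{enumerate}
Then $(A',C')$ is topologically equivalent to $(A,C)$ if and only if
$\dim N^\pm=\dim N'^\pm$, $\dim Z^\pm=\dim Z'^\pm$, and the two cores are linearly
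equivalent.
\end{theorem}

\begin{example}
Let $A=\operatorname{diag}(\lambda_1,\lambda_2)$ with distinct nonzero entries. If
$w=x$, the core is zero and only the signs of the $\lambda_i$ are invariant. If
$w=x_1+x_2$, the system is its own core and the set $\{\lambda_1,\lambda_2\}$ is
invariant.
\end{example}

A system with imaginary spectrum has $(R+X^0)/N^h=X$. For such systems, each of
(a)--(c) therefore makes topological and linear equivalence coincide. In view of the
theorem of Kuiper and Ladis, and of \cite[Corollary 1.1]{LZ}, one would expect these
conditions to be superfluous. Our next result shows that they are not, and that the
bounds in (b) and (c) are both optimal.

\begin{theorem}\label{t2}
1) For $n=21$, $p=5$, there are systems $(A,C_0)$, $(A,C_1)$ with $A$ nilpotent which
are topologically equivalent, by semialgebraic $H$ and $G$, but not linearly
equivalent.

\noindent 2) For $n=25$, $p=6$, there are systems $(A,C_\lambda)$, $\lambda\in\R$, with
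imaginary spectrum, any two of which are topologically but not linearly equivalent.

\noindent 3) For $n=238$, $p=4$, there are systems $(A,C_0)$, $(A,C_1)$ with $A$
nilpotent which are topologically but not linearly equivalent, and each of which has a
single Jordan block of size three as its exposed part.
\end{theorem}

We now admit controls. Let $X_c$ be the controllable subspace and $\Sigma_c$ the
restriction of $\Sigma$ to $X_c$, with the same $m$ and $p$. Denote by $\fB$ (resp.,
$\fB_c$) the space of outputs $w(\cdot)$ of the smooth trajectories lying in $R$
(resp., $X_c$).

\begin{theorem}\label{t3}
Assume that $\Sigma$ and $\Sigma'$ have no uncontrollable imaginary eigenvalue (for
instance, that they are stabilizable). They are topologically equivalent if and only if
\begin{enumerate}
\item[i)] $\dim Z^\pm=\dim Z'^\pm$ and $\dim(R/X_c)^\pm=\dim(R'/X_c')^\pm$;
\item[ii)] there is a linear equivalence from $\Sigma_c$ to $\Sigma_c'$ whose output
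transformation $S$ satisfies $S\fB=\fB'$.
\end{enumerate}
\end{theorem}

Taking $X_c=X$, we obtain the following statement. It shows, for example, that the
invariant zeros of a controllable system are topological invariants.

\begin{corollary}
Two controllable systems \eqref{sys} are topologically equivalent if and only if they
are linearly equivalent.
\end{corollary}

\begin{remark}
Systems covered by neither part 2) of Theorem \ref{t1} nor Theorem \ref{t3} are not
classified here. The state dimensions in Theorem \ref{t2} are not claimed to be
minimal.
\end{remark}

Section \ref{s2} collects the tools concerning linear ODEs. Theorems \ref{t1} and
\ref{t3} are proved in Sections \ref{s3} and \ref{s4}. Section \ref{s5}, which does not
depend on those two sections, contains the examples of Theorem \ref{t2}.

\section{Auxiliary results for linear ODEs}\label{s2}

\subsection{Conjugacies and sections}

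A map is \emph{equivariant} if it commutes with the flows, and a \emph{conjugacy} is an
equivariant homeomorphism.

\begin{proposition}[\cite{Kuiper,Ladis}]\label{KL}
Linear flows $e^{tA}$ on $V$ and $e^{tA'}$ on $V'$ are conjugate if and only if
$\dim V^\pm=\dim V'^\pm$ and $A|_{V^0}$ is similar to $A'|_{V'^0}$.
\end{proposition}

We say that a homeomorphism $H$ \emph{matches} a subspace $V$ with a subspace $V'$ if
\[
x-y\in V\iff H(x)-H(y)\in V'.
\]
This relation passes to intersections and to finite sums. It induces a homeomorphism of
the quotients, whose dimensions then agree by invariance of domain. A homeomorphism $G$
as in Definition \ref{def} exists if and only if $H$ matches $K$ with $K'$. Indeed, in
that case $H$ induces a homeomorphism $\im C\to\im C'$, and we take its product with an
isomorphism of complements.

The next lemma uses the classical construction of conjugacies between stable flows
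(compare \cite[Proposition 2.4]{LZ}).

\begin{lemma}\label{sec}
Let $\pi:V\to Y$ be an equivariant linear surjection, with $Y^0=0$. Then $\pi$ has a
continuous equivariant section $\sigma$. Consequently $(v,y)\mapsto v+\sigma(y)$ is a
conjugacy $\ker\pi\times Y\to V$.
\end{lemma}

\noindent\emph{Proof.} Since $\pi V^-=Y^-$, there is a linear section $s:Y^-\to V^-$.
For $\theta$ on the unit sphere of a quadratic Lyapunov function on $Y^-$, put
$\sigma(e^{tA}\theta)=e^{tA}s\theta$, and put $\sigma(0)=0$. This section is continuous
at $0$ because $V^-$ is stable. Treat $Y^+$ in the same way and add the two maps.
\endpf

\subsection{Functions which are polynomial along a subspace}

Let $L=(Ax)\cdot\nabla$ be the derivative along the flow, acting on distributions, and
let $\cC$ be the space of continuous functions. For a constant vector $v$,
\begin{equation}\label{comm}
\partial_vL=L\partial_v+\partial_{Av}.
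\end{equation}
Given a subspace $V$, let $\langle V\rangle=\sum_te^{tA}V$ be its invariant hull. Let
$\Pol(V)$ be the space of distributions $f$ such that, for each $v\in V$, some power of
$\partial_v$ annihilates $f$. It suffices to test this on a basis of $V$. The space
$\Pol(V)$ is stable under differentiation, under convolution with compactly supported
measures, and, by \eqref{comm}, under $L$. Also,
\begin{equation}\label{move}
f\in\Pol(V)\ \Longrightarrow\ f\circ e^{-tA}\in\Pol(e^{tA}V).
\end{equation}
In linear coordinates $(r,z)$ with $V=\{z=0\}$, a continuous $f\in\Pol(V)$ is a finite
sum $\sum_\alpha c_\alpha(z)r^\alpha$. The coefficients are continuous, by
interpolation.

\begin{lemma}\label{pol}
1) A flow-invariant subspace of $\Pol(V)$ is contained in $\Pol(\langle V\rangle)$.

\noindent 2) If $f\in\cC+\Pol(V)$ and $Lf\in\cC$, then $f-\rho*f\in\cC$ for some
$\rho\in C_c^\infty(\langle V\rangle)$, the convolution being taken along
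$\langle V\rangle$.
\end{lemma}

\noindent\emph{Proof.} Choose a basis $v_1,\dots,v_l$ of $\langle V\rangle$ with
$v_i\in e^{t_iA}V$. Then 1) follows from \eqref{move}.

For 2), the identity
\begin{equation}\label{ftc}
f\circ e^{tA}-f=\int_0^t(Lf)\circ e^{sA}\,ds
\end{equation}
and \eqref{move} give $f\in\cC+\Pol(e^{tA}V)$ for every $t$. Hence $f-f_i\in\cC$, where
$\partial_{v_i}^df_i=0$ for some $d$ and all $i$. Take $\chi\in C_c^\infty(\R)$ with
integral one and vanishing moments of orders $1,\dots,d$. Let $T_i$ be convolution with
$\chi$ in the direction $v_i$. It preserves $\cC$, and it fixes $f_i$ by Taylor's
formula. So $f-T_if\in\cC$, and
\[
f-T_1\cdots T_lf=\sum_iT_1\cdots T_{i-1}(f-T_if)\in\cC .
\]
\endpf

\subsection{Nilpotent flows}\label{nil}

Let $M$ be nilpotent, let $L$ be the derivative along $e^{tM}$, and put
$W=\ker M\cap\im M$. A function $f$ has \emph{orbit degree} at most $d$ if it is
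continuous and every $t\mapsto f(e^{tM}x)$ is a polynomial of degree at most $d$. By
interpolation, all $L^jf$ are then continuous. They vanish at $0$ for $j\ge1$.

We extract derivatives from long orbit segments close to the equilibria. Such segments
are also the standard device for recovering the Jordan form in Proposition \ref{KL}
(cf.\ \cite{Kuiper,BW}).

\begin{lemma}\label{scale}
If $f$ has finite orbit degree, then $f|_W$ is a polynomial. If $k\ge1$ and
$M^{k+1}y=0$, then
\[
L^kf(\eps y)=\eps\,D(f|_W)(0)M^ky+o(\eps),\qquad \eps\downarrow0 .
\]
\end{lemma}

\noindent\emph{Proof.} Pointwise convergence of polynomials of bounded degree implies
convergence of their coefficients. For $b\in W$ and $M^2y=0$ we have
$f(e^{sM/\eps}(b+\eps y))\to f(b+sMy)$. Thus $f$ is a polynomial of bounded degree on
each line of $W$, hence a polynomial on $W$. If $M^{k+1}y=0$, then
\[
f\bigl(e^{s\eps^{-1/k}M}\eps y\bigr)\to f(s^kM^ky/k!).
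\]
It remains to compare the coefficients of $s^k$.
\endpf

\section{Topological equivalence for systems without control}\label{s3}

\subsection{The canonical form}

\noindent\emph{Proof of part 1) of Theorem \ref{t1}.} Put $Y=R+X^0$, so that
$X/Y\cong Z^h$. Lemma \ref{sec} gives a conjugacy $Y\times Z^h\to X$. It matches
$K\times0$ with $K$, since $K\subset Y$. Next apply Lemma \ref{sec} to
$Y^h\to Y^h/N^h$, and add the identity of $X^0$. We obtain a conjugacy
$(Y/N^h)\times N^h\to Y$ which induces the identity of $Y/N^h$. It therefore matches
$(K/N^h)\times N^h$ with $K$. Finally, replace the flows on $Z^h$ and $N^h$ by those of
$\widehat E_Z$ and $\widehat E_N$, using Proposition \ref{KL}.
\endpf

\subsection{Linear maps induced by a topological equivalence}

Let $(H,G)$ be a topological equivalence from $(A,C)$ to $(A',C')$. Conditions (a)--(c)
are not used in this subsection. The map $H$ matches $e^{tA}K$ with $e^{tA'}K'$ for
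all $t$. Taking intersections and sums, it matches $N$ with $N'$ and $R$ with $R'$. So
it induces conjugacies
\begin{equation}\label{ind}
N\to N',\qquad h:X/N\to X'/N',\qquad g:Z\to Z'.
\end{equation}

\begin{proposition}\label{P0}
The components of $h$ belong to $\Pol(R/N)$. The map $P_0=D(h|_{R/N})(0)$ is an
equivariant linear isomorphism $R/N\to R'/N'$ which carries $K/N$ onto $K'/N'$.
\end{proposition}

\noindent\emph{Proof.} The functions $\ell\circ H$, where $\ell$ is a linear form
vanishing on $N'$, form a flow-invariant space. It is spanned by the components of
$C'A'^jH=L^j(G\circ C)$, which lie in $\Pol(K)$. By Lemma \ref{pol} they lie in
$\Pol(R)$. The same holds for $H^{-1}$. Hence $h|_{R/N}$ is a polynomial conjugacy with
polynomial inverse, and it carries $K/N$ onto $K'/N'$. Differentiate at $0$.
\endpf

On $X^0$ and its invariant subquotients, write $A=\Lambda+M$ for the decomposition into
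commuting semisimple and nilpotent parts. Put
\[
Q=X^0/N^0,\qquad U_0=R^0/N^0,\qquad Q/U_0=Z^0 .
\]
Let $W=\ker M\cap\im M$, computed in $Z^0$, and let $U$ be the preimage of $W$ in $Q$.
For $j\ge1$, let $Q_j$ be the image in $Q$ of $\ker M^j\subset X^0$. These subspaces
record how $Q$ is attached to the unobservable modes. Finally, let $\Gamma$ be the
closure of $\{(e^{t\Lambda},e^{t\Lambda'}):t\in\R\}$, which is a compact group.

\begin{proposition}\label{P1}
The map $P_0|_{U_0}$ extends to an equivariant linear isomorphism $P_1:U\to U'$ such
that
\begin{equation}\label{key}
P_1(U\cap M^kQ_j)\subset M'^kQ_j',\qquad j\ge1,\ k\ge0 .
\end{equation}
\end{proposition}

\noindent\emph{Proof.} We do not assume that $H$ maps $X^0$ into $X'^0$. Let $\Pi$
denote the spectral projection $V\to V^0$ in each of the primed spaces.

\smallskip
\emph{Step 1.} We show that $g$ restricts to a polynomial map $W\to W'$. The points of
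$Z$ with bounded orbit form the subspace $\ker M\subset Z^0$, so
$g(W)\subset\ker M'$. For $b\in W$ and $y\in Z^0$ with $M^2y=0$, consider
\[
q_\eps(s):=e^{sM'/\eps}\,\Pi g(b+\eps y)
=e^{-s\Lambda'/\eps}\,\Pi g\bigl(e^{s\Lambda/\eps}(b+\eps y+sMy)\bigr).
\]
These are polynomials of degree less than $n$, uniformly bounded for $|s|\le1$ and
$0<\eps\le1$. Along a sequence $\eps\downarrow0$ they converge locally uniformly to a
polynomial $q$. The times at which $(e^{t\Lambda},e^{t\Lambda'})$ visits a given
neighbourhood of the identity have bounded gaps. So for each $s$ there are
$s_\eps\to s$ with $(e^{s_\eps\Lambda/\eps},e^{s_\eps\Lambda'/\eps})\to(I,I)$, and
therefore $q(s)=g(b+sMy)$. Thus $g|_W$ is polynomial. Since $q(s)-q(0)\in\im M'$, the
case $b=0$ gives $g(W)\subset W'$.

The same applies to $g^{-1}$. Hence $D(g|_W)(0)$ is an equivariant isomorphism
$W\to W'$.

\smallskip
\emph{Step 2.} Using the Haar probability measure of $\Gamma$, define
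\[
H^\natural(x)=\int_\Gamma\gamma'^{-1}\,\Pi H(\gamma x)\,d(\gamma,\gamma'),
\qquad x\in X^0 .
\]
This continuous map commutes with the flows and with $\Gamma$, so
$H^\natural\circ e^{tM}=e^{tM'}\circ H^\natural$. It induces the analogous averages
$h^\natural:Q\to Q'$ and $g^\natural:Z^0\to Z'^0$. Averaging does not change the
derivatives at $0$ along $U_0$ and along $W$, because these are equivariant.

Choose a splitting of vector spaces $Q=U_0\oplus Z^0$. By Proposition \ref{P0},
\[
h^\natural(r,z)=\sum_\alpha c_\alpha(z)r^\alpha .
\]
Here $e^{tM}(r,z)=(e^{tM}r+F(t)z,\,e^{tM}z)$ with $F$ polynomial. The formula
\[
h^\natural(r,e^{tM}z)=e^{tM'}h^\natural\bigl(e^{-tM}(r-F(t)z),\,z\bigr)
\]
shows that each $c_\alpha$ has finite orbit degree. By Lemma \ref{scale},
$h^\natural|_U$ is a polynomial. It takes values in $U'$ by Step 1. Its derivative at
$0$,
\[
P_1(r,z)=P_0r+D(c_0|_W)(0)z,
\]
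is equivariant and induces $D(g|_W)(0)$ on $U/U_0$. So $P_1$ is an isomorphism.

\smallskip
\emph{Step 3.} We claim that
\begin{equation}\label{asym}
M'^kh^\natural(\eps y)=\eps P_1M^ky+o(\eps)\qquad\text{whenever } M^ky\in U .
\end{equation}
For $k=0$ this is the definition of $P_1$. Let $k\ge1$ and $y=(r,z)$, so that
$M^{k+1}z=0$. With $L$ the derivative along $e^{tM}$,
\[
M'^kh^\natural=L^kh^\natural
=\sum_\alpha\sum_{i=0}^k\binom ki(L^ic_\alpha)(L^{k-i}r^\alpha).
\]
The factor $L^{k-i}r^\alpha$ is a homogeneous polynomial of degree $|\alpha|$ on $Q$.
At the point $\eps y$, the terms with $|\alpha|\ge2$ are thus $O(\eps^2)$. Those with
$|\alpha|=1$ and $i\ge1$ are $o(\eps)$, since $L^ic_\alpha(0)=0$. Those with
$|\alpha|=1$ and $i=0$ sum to $\eps P_0r_k+o(\eps)$, where $M^ky=(r_k,M^kz)$. The term
with $\alpha=0$ is $\eps D(c_0|_W)(0)M^kz+o(\eps)$, by Lemma \ref{scale}. This proves
\eqref{asym}.

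Suppose in addition that $y$ is the image of $x\in\ker M^j$. Lemma \ref{scale}, applied
to $H^\natural$, gives $M'^jH^\natural(\eps x)=o(\eps)$. So $H^\natural(\eps x)$ lies
within $o(\eps)$ of $\ker M'^j$, and $M'^kh^\natural(\eps y)$ lies within $o(\eps)$ of
$M'^kQ_j'$. Dividing \eqref{asym} by $\eps$ yields \eqref{key}.
\endpf

\subsection{Linear equivalence of the cores}

\begin{lemma}\label{pairs}
Let $V=V^0$, and let $Y$ be an $A$-invariant subspace containing $MV$. The pair $(V,Y)$
is determined, up to equivariant linear isomorphism, by the similarity classes of
$A|_V$ and $A|_Y$.
\end{lemma}

\noindent\emph{Proof.} We may assume that the only eigenvalues are $\pm i\omega$. If
$\omega>0$, we use the complex structure $\Lambda/\omega$. Choose a basis of $V/MV$
adapted both to $Y/MV$ and to the flag formed by the images of the spaces $\ker M^j$.
Lift each basis vector to $\ker M^j$ with $j$ minimal. The lifts generate a Jordan
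decomposition of $V$. It exhibits $(V,Y)$ as a sum of $\alpha_j$ copies of $(J_j,J_j)$
and $\beta_j$ copies of $(J_j,MJ_j)$, where $J_j$ is a block of size $j\ge1$. There are
$\alpha_j+\beta_j$ blocks of size $j$ in $V$, and $\alpha_j+\beta_{j+1}$ in $Y$. These
numbers determine $\alpha_j$ and $\beta_j$ by descending induction.
\endpf

\noindent\emph{Proof of part 2) of Theorem \ref{t1}.}

\emph{Sufficiency.} The two canonical forms \eqref{can} are linearly equivalent.

\emph{Necessity.} Apply Proposition \ref{KL} to \eqref{ind}, and note that
$\rank C=\rank C'$. It follows that the four dimensions agree, and that each of (a)--(c)
passes to $(A',C')$.

\smallskip
\emph{Step 1.} We construct a linear map $\overline P:Q\to Q'$ such that
\begin{equation}\label{Pbar}
\overline PM=M'\overline P,\qquad \overline PQ_j\subset Q_j'\quad(j\ge1),\qquad
\overline P|_{U_0}=P_0|_{U_0}.
\end{equation}
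It will restrict to an equivariant isomorphism $U_*\to U_*'$, where $U_*\supset U_0$ is
specified in each case.

Assume (a), and put $U_*=U_0$. Choose $y_i\in Q$ whose images generate a decomposition
of $Z^0$ into cyclic $M$-subspaces of dimensions $k_i$. Then $M^{k_i}y_i\in U_0$. By
\eqref{key} with $j=n$, there are $y_i'$ with $P_0M^{k_i}y_i=M'^{k_i}y_i'$. Extend
$P_0|_{U_0}$ by $\overline PM^ly_i=M'^ly_i'$ for $0\le l<k_i$. Since $Q_j=\ker M^j$ in
this case, \eqref{Pbar} holds.

Assume (b), and put $U_*=U$. Then $MQ\subset U$. Choose a basis $(y_i)$ of a complement
of $U$, and integers $j_i$, such that
\[
Q_j=(Q_j\cap U)\oplus\spn\{y_i:j_i\le j\}\quad\text{for all }j .
\]
By \eqref{key} with $k=1$, there are $y_i'\in Q_{j_i}'$ with $M'y_i'=P_1My_i$. Extend
$P_1$ by $\overline Py_i=y_i'$. Then \eqref{Pbar} follows from \eqref{key} with $k=0$.

Assume that (c) holds and (b) fails, and put $U_*=Q$. Since $\dim Z\le\rank C\le3$, the
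space $Z$ is one nilpotent block of size three, and $R=K$. Hence $N=K$, $Q=Z$, $U_0=0$,
and $U$ is the line $\ker M$. The invariant subspaces of $Q$ form a chain, and
$\dim Q_j>k$ if and only if $U\subset M^kQ_j$. So \eqref{key} gives
$\dim Q_j\le\dim Q_j'$. Any equivariant isomorphism $Q\to Q'$ then satisfies
\eqref{Pbar}.

\smallskip
\emph{Step 2.} Decompose $X^0$ into cyclic $M$-subspaces, with generators $x_i$ and
dimensions $j_i$. By \eqref{Pbar}, the class $\overline P(x_i+N^0)$ has a representative
$x_i'\in\ker M'^{j_i}$. Sending $M^lx_i$ to $M'^lx_i'$ lifts $\overline P$ to a map which
intertwines $M$ and $M'$. Averaging over $\Gamma$, we obtain an equivariant linear map
$P:X^0\to X'^0$. It sends $N^0$ into $N'^0$ and induces $\overline P$ on $U_*$. From
$H^{-1}$ we obtain likewise a map $P':X'^0\to X^0$.

\smallskip
\emph{Step 3.} We correct $P$ to an isomorphism. Consider the Fitting decomposition
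\[
X^0=X_1\oplus X_2,\qquad X_1=\im(P'P)^n,\quad X_2=\ker(P'P)^n,
\]
and the corresponding decomposition $X'^0=X_1'\oplus X_2'$ for $PP'$. Accordingly
$N^0=N_1\oplus N_2$ and $N'^0=N_1'\oplus N_2'$. The maps $P:X_1\to X_1'$ and
$P':X_1'\to X_1$ are injective, so $P$ is an isomorphism of $(X_1,N_1)$ onto
$(X_1',N_1')$.

By Proposition \ref{KL}, $A$ and $A'$ have the same Jordan form on $X^0$ and $X'^0$, and
also on $N^0$ and $N'^0$. By cancellation, the same holds on $X_2$ and $X_2'$, and on
$N_2$ and $N_2'$.

Let $\widetilde U$ be the preimage of $U_*$ in $X^0$. The map $P'P$ preserves
$\widetilde U$ and is invertible on $\widetilde U/N^0$. Hence
\begin{equation}\label{fit}
R^0\subset\widetilde U\subset X_1\oplus N_2 .
\end{equation}
In case (a) we have $N_2=0$. In the other cases $MX^0\subset\widetilde U$, so that
$MX_2\subset N_2$, and Lemma \ref{pairs} applies. The same holds for the primed spaces.
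In all cases there is thus an equivariant isomorphism $P_2$ of $(X_2,N_2)$ onto
$(X_2',N_2')$.

The isomorphism $\widehat P=P|_{X_1}\oplus P_2$ maps $N^0$ onto $N'^0$. By \eqref{fit},
it still induces $P_0$ on $R^0/N^0$. The state space of the core is
$X^0\oplus(R/N)^h$. The equivariant isomorphism $\widehat P\oplus P_0|_{(R/N)^h}$ maps
$N/N^h$ onto $N'/N'^h$ and induces $P_0$ on $R/N$. By Proposition \ref{P0}, it maps
$K/N^h$ onto $K'/N'^h$. The cores are therefore linearly equivalent.
\endpf

\section{Topological equivalence for systems with control}\label{s4}

\subsection{Construction of the transformation}

\noindent\emph{Proof of Theorem \ref{t3}: sufficiency.}

\emph{Step 1.} Let $\sigma:Z\to X$ be a section as in Lemma \ref{sec}. The map
$(r,z,u)\mapsto(r+\sigma(z),u)$ identifies the trajectories of $\Sigma$ with pairs
formed by a trajectory in $R$ and an orbit in $Z$. It matches $K\times0$ with $K$. By
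i), the flows on $Z$ and $Z'$ are conjugate. So we may assume $R=X$ and $R'=X'$.

Extend the linear equivalence in ii) to the whole state space. We may then assume
$\Sigma_c=\Sigma_c'$ and $\fB=\fB'$. A further common feedback makes $A|_{X_c}$
nilpotent. Then $X=X_c\oplus Y$ and $X'=X_c\oplus Y'$, where $Y=X^h$ and $Y'=X'^h$.

\smallskip
\emph{Step 2.} Equip $\fB/\fB_c$ with the time shift. The map
$\pi y=Ce^{tA}y+\fB_c$ is an equivariant linear surjection $Y\to\fB/\fB_c$, and so is
the analogous map $\pi'$. By i), the flows on their kernels are conjugate. Lemma
\ref{sec} therefore gives a conjugacy $h:Y\to Y'$ with $\pi'h=\pi$.

Consider the system on $X_c\oplus Y\oplus Y'$ given by
\[
\dot\xi=A\xi+Bv,\quad \dot y=Ay,\quad \dot y'=A'y',\qquad
\text{with output } C\xi+C'y'-Cy .
\]
Let $\mathcal V$ be the subspace of states from which the output can be kept at zero.
Some linear feedback $v=F(\xi,y,y')$ makes $\mathcal V$ invariant
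\cite[Chapter 4]{TSH}. The projection of $\mathcal V$ to $Y\oplus Y'$ is then
equivariant. Its image contains the graph of $h$, because $\pi'h=\pi$.

By Lemma \ref{sec}, this projection has a continuous equivariant section over its image.
Evaluating the section at $(y,h(y))$ and applying $F$, we get continuous functions
$\xi(y)$ and $v(y)$ with two properties: $(\xi,v)(e^{tA}y)$ is a trajectory of
$\Sigma_c$, and $C\xi(y)+C'h(y)=Cy$. Hence
\[
(x_c,y,u)\mapsto\bigl(x_c+\xi(y),\,h(y),\,u+v(y)\bigr)
\]
is a topological equivalence.
\endpf

\subsection{Linearization of the transformation}

Topological equivalences of control systems are known to be differentiable in certain
directions (cf.\ \cite{BP}). We need a substitute for the full derivative. It is
obtained from an invariant linear functional, in the spirit of the use of invariant
means for Lipschitz maps \cite{BL}.

\medskip
\noindent\emph{Proof of Theorem \ref{t3}: necessity.}

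\emph{Step 1.} The set reachable from $x$ at time $t>0$ is $e^{tA}x+X_c$. So $H$ matches
$X_c$ with $X_c'$ and induces a conjugacy of the quotients, as in \cite{Li}. This
conjugacy matches the images of $K$ and $K'$, hence also their invariant hulls. Thus $H$
matches $R$ with $R'$, and i) follows from Proposition \ref{KL}. Restricting the
systems, we assume from now on that $R=X$ and $R'=X'$.

\smallskip
\emph{Step 2.} On $J=X\times\R^m$ consider the flow of $\mathcal A(x,u)=(Ax+Bu,0)$. Its
orbits are the trajectories with constant control. Let $L$ be the derivative along this
flow, and regard functions of $x$ as functions on $J$. The subspaces
$V_1=0\times\R^m$ and $V_2=K\times\R^m$ have hulls $J_c=X_c\times\R^m$ and $J$. Put
\[
\mathcal E=\Pol(V_2)+\spn\{\partial_vH_i:v\in J_c,\ 1\le i\le n\}\subset\Pol(V_1).
\]
We claim that if $f\in\mathcal E$ and $Lf$ is continuous, then $Lf(0)=0$.

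Lemma \ref{pol} for $V_1$ gives $f-\rho*f\in\cC$ with $\rho\in C_c^\infty(J_c)$. For
$v\in J_c$, the function $\rho*\partial_vH_i$ is continuous. Hence
$f\in\cC+\Pol(V_2)$. Since $\langle V_2\rangle=J$, Lemma \ref{pol} for $V_2$ now shows
that $f$ is continuous. Evaluating \eqref{ftc} at the origin proves the claim.

By the claim, there is a linear functional $\mu$ on the distributions on $J$ (no
continuity is required) with $\mu(f)=f(0)$ for $f\in\cC$ and $\mu(L\mathcal E)=0$.
Define a linear form $df$ on $J$ by $df(v)=\mu(\partial_vf)$. It is the usual derivative
at $0$ in every direction in which $\partial_vf$ is continuous. By \eqref{comm},
\begin{equation}\label{chain}
d(Lf)(v)=df(\mathcal Av)\qquad\text{whenever }\partial_vf\in\mathcal E .
\end{equation}
Set $Px=dH(x,0)$. Then $C'Px=d(G\circ C)(x,0)$, which vanishes for $x\in K$. So there is
a linear map $S:\im C\to\im C'$ with
\begin{equation}\label{SC}
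C'P=SC .
\end{equation}

\emph{Step 3.} For each constant $u$ we have, as distributions on $X$,
\begin{equation}\label{pde}
\bigl((Ax+Bu)\cdot\nabla\bigr)H=A'H+B'\Psi(x,u).
\end{equation}
Hence $\partial_{Bu}H=B'(\Psi(x,u)-\Psi(x,0))$ is continuous, and $H$ restricts to a
$C^1$ map $\im B\to\im B'$. The same is true of $H^{-1}$, so $P(\im B)=\im B'$.

On $J$, equation \eqref{pde} reads $LH=A'H+B'\Psi$. By \eqref{chain},
\[
PAx-A'Px\in\im B',\qquad x\in X_c .
\]
Thus $PX_c$ is $A'$-invariant and contains $\im B'$. As $\dim X_c=\dim X_c'$, the map
$P$ is an isomorphism $X_c\to X_c'$. Moreover $PA=A'P+B'F$ on $X_c$ and $PB=B'T$, for
some linear $F$ and invertible $T$. So $(x,u)\mapsto(Px,Fx+Tu)$ carries the trajectories
of $\Sigma_c$ onto those of $\Sigma_c'$. By \eqref{SC}, $S\fB_c=\fB_c'$.

\smallskip
\emph{Step 4.} By the elimination theorem \cite[Chapter 6]{PW}, there is a polynomial
matrix $\Omega(s)=\sum_j\Omega_js^j$ such that $\fB_c$ is the space of smooth solutions
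of $\Omega(d/dt)w=0$. By mollification, the outputs of all trajectories in $X_c$ are
weak solutions. Put $\Theta=\sum_j\Omega_jCA^j$. Then $\Theta X_c=0$, and along every
trajectory
\begin{equation}\label{elim}
\Omega(d/dt)w=\Theta x(t)\quad\text{weakly}.
\end{equation}
Let
\[
N_c=\{x:Ce^{tA}x\in\fB_c\}=\bigcap_j\ker\Theta A^j .
\]
By \eqref{elim}, $x-y\in N_c$ if and only if some trajectory starting in $x+X_c$ has the
same output as some trajectory starting in $y+X_c$. Therefore $H$ matches $N_c$ with
$N_c'$ and induces a conjugacy $h:X/N_c\to X'/N_c'$.

Apply \eqref{elim} for $\Sigma'$ to the images of the orbits in $J$. Integrating against
a test function in the initial point and putting $t=0$, we get the identity of
distributions
\begin{equation}\label{OG}
\Omega'(L)(G\circ C)=\Theta'H .
\end{equation}
The components of $h$, viewed on $J$, span a flow-invariant space. This space is also
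spanned by the components of $\Theta'A'^jH=L^j(\Theta'H)$, which lie in $\Pol(V_2)$ by
\eqref{OG}. By Lemma \ref{pol}, $h$ is a polynomial, and by symmetry so is $h^{-1}$.
Consequently $P$ induces the equivariant isomorphism $Dh(0):X/N_c\to X'/N_c'$.

Applying $d$ to \eqref{OG} and using \eqref{chain}, we find
$\sum_j\Omega_j'SCA^j=\Theta'P$. Hence
\[
\Omega'(d/dt)\,SCe^{tA}x=\Theta'Pe^{tA}x=\Theta'e^{tA'}Px
=\Omega'(d/dt)\,C'e^{tA'}Px ,
\]
that is, $SCe^{tA}x-C'e^{tA'}Px\in\fB_c'$. Now $\fB=\fB_c+\{Ce^{tA}x:x\in X\}$,
$S\fB_c=\fB_c'$, and $PX+N_c'=X'$. It follows that $S\fB=\fB'$.

Evaluating at $t=0$ shows that $S$ maps $\im C$ onto $\im C'$. These spaces have the
same dimension, so $S$ extends to an isomorphism of $\R^p$. Together with Step 3, this
proves ii).
\endpf

\section{Examples of nonlinear similarity}\label{s5}

\subsection{A time function with slow growth}

Let $\cP_d$ be the space of real polynomials of degree at most $d$, with the flow
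$b\mapsto b(\cdot+t)$. Its generator is a nilpotent block of size $d+1$. We use the
coordinates $b_j=b^{(j)}(0)$, so that $Lb_j=b_{j+1}$. If $f$ has orbit degree at most
$d$ (see Section \ref{nil}), let $[f](x)\in\cP_d$ be the polynomial
$t\mapsto f(e^{tA}x)$. The map $[f]$ is continuous and equivariant, and $[f]_j=L^jf$.

For $b\in\cP_{2k-1}$ put $\delta=b_{2k-1}$, which is constant on orbits. Where
$\delta\ne0$, define
\[
\tau(b)=-\,(\text{the median of the real parts of the $2k-1$ roots of }b).
\]
The obvious function with $L\tau=1$, namely $b_{2k-2}/\delta$, grows like
$|\delta|^{-1}$. The median grows much more slowly. All $O$-estimates below are uniform
on bounded sets.

\begin{lemma}\label{time}
1) On $\{\delta\ne0\}$ the function $\tau$ is continuous and semialgebraic, and
\[
\tau(b(\cdot+t))=\tau(b)+t,\qquad 1+|\tau|=O(|\delta|^{-1/k}).
\]
2) Let $g$ be a function on $\cP_l\times\cP_{2k-1}$ of orbit degree at most $d$, and let
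$j\ge1$. If $g=O(|\delta|^\theta)$ with $\theta>(d+j)/k$, then $g=L^jf$ for some $f$ of
orbit degree at most $d+j$.
\end{lemma}

\noindent\emph{Proof.} 1) Only the estimate needs proof. Landau's inequality states that
a polynomial with leading coefficient $c$ and roots $\zeta_i$ has
$|c|\prod_i\max(1,|\zeta_i|)$ at most the Euclidean norm of its coefficients. At least
$k$ roots of $b$ have modulus at least $|\tau|$. Hence
$|\delta|\max(1,|\tau|)^k=O(1)$.

2) Put $f=0$ on the invariant set $\{\delta=0\}$, where $g=0$. Elsewhere put
\[
f(x)=\int_{-\tau(x)}^0\frac{(-s)^{j-1}}{(j-1)!}\,g(e^{sA}x)\,ds,
\quad\text{so that}\quad
f(e^{tA}x)=\int_{-\tau(x)}^t\frac{(t-s)^{j-1}}{(j-1)!}\,g(e^{sA}x)\,ds .
\]
Thus $L^jf=g$ along every orbit. Interpolation at $s=0,\dots,d$ gives
$g(e^{sA}x)=O(|\delta|^\theta(1+|s|)^d)$. So $f=O(|\delta|^{\theta-(d+j)/k})$, and $f$ is
continuous.
\endpf

Below we regard $L$ also as an operator on the dual space $X^*$. A linear equivalence
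between $(A,C)$ and $(A,C')$ gives an automorphism of $X^*$ which commutes with $L$ and
carries the row space of $C$ onto that of $C'$.

\subsection{Concrete examples}

\noindent\emph{Proof of part 1) of Theorem \ref{t2}.} Take the state
$(a,b,c)\in\cP_2\times\cP_{13}\times\cP_3$, so that $n=21$ and $k=7$. Put
$y=a+b^{(10)}\in\cP_3$, and let $C_\lambda$ be the output
\[
w=(y_0,\ y_1,\ y_2,\ y_3,\ c_3+\lambda a_2).
\]
Note that $y_2=a_2+b_{12}$ and $y_3=\delta$. The classical seminvariant
\[
\Delta(y)=y_2^3-3y_1y_2y_3+3y_0y_3^2
\]
satisfies $L\Delta=0$. With the real cube root, put $g=\Delta^{1/3}-y_2$. Then
$Lg=-\delta$.

We claim that $g=O(|\delta|^{1/2})$. If $|y_2|\le|\delta|^{1/2}$, then
$\Delta=O(|\delta|^{3/2})$ and the claim is clear. Otherwise
\[
|g|\le2|\Delta-y_2^3|/y_2^2=O(|\delta|/|y_2|+\delta^2/y_2^2)=O(|\delta|^{1/2}).
\]
Define
\[
f=b_9+\tfrac16g\tau^3+\tfrac18\delta\tau^4\quad(\delta\ne0),\qquad
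f=b_9\quad(\delta=0).
\]
By Lemma \ref{time}, $f-b_9=O(|\delta|^{1/14})$, so $f$ is continuous. Along every orbit,
\[
L^3f=b_{12}+g=\Delta^{1/3}-a_2,\qquad L^4f=0 .
\]
Hence
\[
H(a,b,c)=\bigl(a,\,b,\,c+\lambda[f](a,b)\bigr),\qquad
G(y,s)=\bigl(y,\,s+\lambda\Delta(y)^{1/3}\bigr)
\]
are semialgebraic homeomorphisms, $H$ is equivariant, and $C_\lambda H=G\circ C_0$.

On the other hand, $\ker L\cap\im L^3=\spn\{b_{13},c_3\}$ in $X^*$. This space meets the
row space of $C_0$ in dimension two, and that of $C_1$ in dimension one. So $(A,C_0)$
and $(A,C_1)$ are not linearly equivalent.
\endpf

\noindent\emph{Proof of part 2) of Theorem \ref{t2}.} Add to the preceding state two
oscillators $\ddot\zeta_j=-j^2\zeta_j$, $j=1,2$. Take the six outputs
\[
y_0,\ y_1,\ y_2,\ y_3,\qquad w^\lambda=c_3+\lambda a_2+\zeta_1+\zeta_2,\qquad
v=a_0+\zeta_1 .
\]
The same $H$ and $G$, extended by the identity, show that all these systems are
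topologically equivalent.

Let $T$ be an automorphism of $X^*$ which commutes with $L$ and carries the row space
for $\lambda$ onto that for $\lambda'$. It preserves the spectral subspaces for $0$,
$\pm i$ and $\pm2i$. Since $v$ has no component in the last of these,
$Tv=\kappa v+\sum_j\beta_jy_j$ for some constants. Hence $T\zeta_1=\kappa\zeta_1$,
$\kappa\ne0$, and $Ta_0=\kappa a_0+\sum_j\beta_jy_j$. From $L^3a_0=0$ we get
$\beta_0=0$, so
\[
Ta_2=\kappa a_2+\beta_1y_3 .
\]
The nilpotent component of $Tw^\lambda$ lies in $\ker L$, and $a_1,y_1,y_2,y_3$ are
independent. Therefore $Tw^\lambda=\kappa'w^{\lambda'}+\gamma y_3$. The $\zeta_1$
components give $\kappa'=\kappa$, so
\[
T(c_3+\lambda a_2)=\kappa(c_3+\lambda'a_2)+\gamma y_3 .
\]
Modulo the $T$-invariant space $\ker L\cap\im L^3=\spn\{y_3,c_3\}$, the last two
formulas give $\lambda\kappa a_2=\lambda'\kappa a_2$. Thus $\lambda=\lambda'$.
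\endpf

\noindent\emph{Proof of part 3) of Theorem \ref{t2}.} Take the state
$(a,b,c,r)\in\cP_1\times\cP_{113}\times\cP_2\times\cP_{118}$, so that $n=238$ and $k=57$.
Put $y=a+b^{(111)}\in\cP_2$, and let $C_\lambda$ be the output
\[
w=(y_0,\ y_1,\ y_2,\ c_2+r_{113}+\lambda a_1).
\]
Now $y_1=a_1+b_{112}$ and $y_2=\delta$. The dual of $Z$ is the largest $L$-invariant
subspace of the row space, namely $\spn\{y_0,y_1,y_2\}$. So $Z$ is one block of size
three.

\smallskip
\emph{Step 1.} We replace the cube root by a function which is only nearly constant on
orbits. Put
\[
\eta=y_0y_2,\qquad q=y_1^2-2\eta,\qquad \sigma=q^4+|y_2|,\qquad
\varphi(y)=\frac{y_1q^2\bigl(q^2-q\eta+\frac32\eta^2\bigr)}{\sigma},
\]
with $\varphi=0$ where $\sigma=0$. We have $Lq=0$, $Ly_1=y_2$ and $L\eta=y_1y_2$. So
$\varphi$ is a polynomial of degree at most five along each orbit. Using
$y_1^2=q+2\eta$, we compute, for $\sigma\ne0$,
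\[
L\varphi=\frac{15}{2}\,\frac{q^2y_0^2y_2^3}{\sigma},\qquad
\varphi-y_1=\frac{y_1\bigl(-|y_2|-q^3\eta+\frac32q^2\eta^2\bigr)}{\sigma}.
\]
Here $2q^2|\delta|^{1/2}\le\sigma$, $|\delta|\le\sigma$ and $y_1=O(\sigma^{1/8})$.
Therefore
\begin{equation}\label{est}
L\varphi=O(|\delta|^{5/2}),\qquad
\varphi-y_1=O(|\delta|\sigma^{-7/8})=O(|\delta|^{1/8}).
\end{equation}
Both functions vanish where $\sigma=0$. In particular $\varphi$ is continuous on $\R^3$.

\smallskip
\emph{Step 2.} We have $1/8>(5+2)/57$ and $5/2>(4+114)/57$. By \eqref{est} and Lemma
\ref{time}, there are functions $f_1,f_2$ of $(a,b)$, of orbit degrees at most $7$ and
$118$, such that
\[
L^2f_1=\varphi-y_1,\qquad L^{114}f_2=L\varphi .
\]
Put $f_3=f_1+b_{110}-L^{111}f_2$. Then
\[
L^2f_3+L^{113}f_2+a_1=\varphi,\qquad\text{and hence}\qquad L^3f_3=0 .
\]
So the maps
\[
H(a,b,c,r)=\bigl(a,\,b,\,c+[f_3](a,b),\,r+[f_2](a,b)\bigr),\qquad
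G(y,s)=\bigl(y,\,s+\varphi(y)\bigr)
\]
are homeomorphisms, $H$ is equivariant, and $C_1H=G\circ C_0$.

\smallskip
\emph{Step 3.} In $X^*$ we have
\[
\im L^{113}+(\ker L\cap\im L^2)=\spn\{b_{113},\,c_2,\,r_{113},\dots,r_{118}\}.
\]
This space meets the row space of $C_0$ in dimension two, and that of $C_1$ in dimension
one. The two systems are therefore not linearly equivalent.
\endpf

\end{document}
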